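\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Gs}{\mathsf G}
\newcommand{\Es}{\mathsf E}
\newcommand{\Ov}{\operatorname{O}}
\newcommand{\Sn}{\operatorname{S}_n}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}
\def\ER{Erd\H{o}s-R\'enyi\ }

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{The First Moment Deficit of the Random Graph Alignment Problem}
\author{Claude}
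\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the maximal overlap of two independent \ER graphs $\mathbf G(n,p)$ falls below the first moment bound, for all $p\le 1/2$ of order at least $p_c=\sqrt{\log n/n}$. When $p\gg p_c\log n$, the deficit is $np\exp(-(\kappa_0+o(1))\sqrt{\log n})$, where $\kappa_0\approx1.4$ is defined through the norm of a Gaussian Hankel operator. The exponent changes sign at $p\asymp p_c\log n$, and in the critical window $p\asymp p_c$ the deficit is $n^{\alpha+o(1)}$ for an explicit $\alpha\in(1/2,1)$. As consequences, we find the edit distance between two uniformly random graphs up to an error $o(n)$, and we prove a central limit theorem for the maximal overlap.
\end{abstract}

\section{Introduction and main results}

The \emph{graph alignment problem} asks for a relabelling of one graph that gives it as many edges as possible in common with another. Let $G,\Gs$ be graphs on $[n]$ with edge sets $E,\Es$ and edge indicators $G_e,\Gs_e$, where $e$ runs over the $N=\binom n2$ unordered pairs. The task is to maximize the overlap
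\[
\Ov(\pi)=\sum_e G_e\Gs_{\pi(e)}\,,\qquad \pi\in\Sn\,.
\]
Equivalently, it is to compute the edit distance $|E|+|\Es|-2\max_\pi\Ov(\pi)$ between the unlabelled graphs. We take $G,\Gs$ to be independent samples of $\mathbf G(n,p)$, and write $q=1-p$ and $p_c=\sqrt{\log n/n}$. Du, Gong and Huang \cite{DGH} proved that for $p_c\ll p\ll1$, with high probability,
\begin{equation}\label{eq-DGH}
\max_\pi\Ov(\pi)=Np^2+(1+o(1))\sqrt{n^3p^2\log n}\,.
\end{equation}
This is the value predicted by the first moment method, as if the $n!$ overlaps were independent.

We ask how accurate that prediction is. The proof of \eqref{eq-DGH} gives a reason to expect a nontrivial answer. At the optimal level, the bound in \cite[Section 2.2]{DGH} for the contribution to the normalized second moment from pairs of permutations that agree on $yn$ vertices is
\[
\exp\Big(-\Big[\frac{y(1-y)^2}{1+y^2}+o(1)\Big]n\log n\Big)\,.
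\]
The zero at $y=1$ is a \emph{double} zero. So when a small fraction of the vertices of an optimal alignment are moved, the entropy gained and the overlap lost cancel to leading order. We show that the entropy wins, and we compute the resulting correction.

We first write the first moment prediction precisely. Let $h(t)=t\log t-t+1$. The mutual information between two Bernoulli$(p)$ variables with correlation $\rho$ is
\[
I(\rho)=p^2h(1+\rho q/p)+2pq\,h(1-\rho)+q^2h(1+\rho p/q)\,.
\]
Define $\rho_*>0$ by $NI(\rho_*)=\log n!$, let $M_{n,p}=Np^2+Npq\rho_*$, and define the \emph{deficit}
\begin{equation}\label{eq-def}
\Def=M_{n,p}+p\big(|E|+|\Es|-2Np\big)-\max_{\pi\in\Sn}\Ov(\pi)\,.
\end{equation}
The middle term accounts for the two edge counts, which shift all the overlaps together. The first two terms form the first moment threshold (see Remark~\ref{rmk-first-moment}). Complementing both graphs leaves $\Def$ unchanged, so we always assume $p\le1/2$.

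Let $\phi$ be the standard normal density. For $\kappa\in\mathbb R$, consider the operator on $L^2(0,\infty)$ given by
\[
T_\kappa g(u)=\int_0^\infty\phi(\kappa+u+v)g(v)\,dv\,.
\]
Its norm decreases continuously and strictly from $1$ to $0$ as $\kappa$ increases (Lemma~\ref{lem-hankel}). For $\gamma>0$ we define $\kappa(\gamma)$ by
\[
\|T_{\kappa(\gamma)}\|=e^{-\gamma/2}\,,\qquad\text{and we set}\qquad\kappa_0=-\kappa(1)\,.
\]
Since $\|T_0\|^2\le\int_0^\infty y\phi(y)^2dy=1/(4\pi)<1/e$, we have $\kappa_0>0$. A rough numerical evaluation, which the proofs do not use, gives $\kappa_0\approx1.4$.

In the statements below, $o(1)$ is a quantity tending to zero in probability. We write $f\ll g$ if $f/g\to0$, and $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$. Our first result covers all but the lowest densities above $p_c$.

\begin{thm}\label{thm-main}
If $p_c\log n\ll p\le1/2$, then with high probability
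\[
\Def=np\,\exp\Big(-\big(\kappa_0+o(1)\big)\sqrt{\log n}\Big)\,.
\]
\end{thm}

\begin{remark}
The maximum of $n!$ independent variables with the same variance lies within $O(p\sqrt{n\log n})$ of its first moment threshold. The true deficit is larger by a factor $n^{1/2-o(1)}$. It is also smaller than the second term of \eqref{eq-DGH} by a factor $n^{1/2+o(1)}$. The argument $1$ in $\kappa(1)$ comes from the term $-n$ in Stirling's formula for $\log n!$.
\end{remark}

\begin{cor}\label{cor-main}
\emph{(i)} For $p=1/2$, with high probability the edit distance between the unlabelled graphs $G$ and $\Gs$ equals
\[
\frac N2-\sqrt{\frac{N\log n!}{2}}+n\exp\Big(-\big(\kappa_0+o(1)\big)\sqrt{\log n}\Big)\,.
\]
\emph{(ii)} Fix $\varepsilon>0$ and let $p_c\log n\ll p\le1/2$. The variable $(\max_\pi\Ov(\pi)-M_{n,p})/\sqrt{2Np^3q}$ converges in law to $\mathcal N(0,1)$ if $p\ge e^{-(2\kappa_0-\varepsilon)\sqrt{\log n}}$. It tends to $-\infty$ in probability if $p\le e^{-(2\kappa_0+\varepsilon)\sqrt{\log n}}$.
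\end{cor}

We now follow the deficit down to $p\asymp p_c$. We distinguish three regimes:
\begin{itemize}
\item the \textbf{Gaussian regime}, where $p_c\log n/p\to\tau\in[0,\infty)$;
\item the \textbf{intermediate regime}, where $p_c\ll p\ll p_c\log n$;
\item the \textbf{critical window}, where $np^2/\log n\to\lambda\in(0,\infty)$.
\end{itemize}
Every sequence $p=\Omega(p_c)$ has a subsequence in one of them. In the critical window, define $t_\lambda>1$, $z_\lambda\in(\sqrt{t_\lambda},t_\lambda)$ and $\alpha_\lambda$ by
\begin{equation}\label{eq-alpha}
\lambda h(t_\lambda)=2\,,\qquad\lambda\big(h(z_\lambda)+t_\lambda h(z_\lambda/t_\lambda)\big)=1\,,\qquad\alpha_\lambda=\lambda h(z_\lambda)\,.
\end{equation}
Appendix~\ref{app-tail} shows that these are well defined and that $1/2<\alpha_\lambda<1$.

\begin{thm}\label{thm-all}
With high probability the following hold.\\
\emph{(i)} In the Gaussian regime, $\Def=np\exp\big((\kappa(1+\tau/3)+o(1))\sqrt{\log n}\big)$.\\
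\emph{(ii)} In the intermediate regime, $\Def=np\exp\big((1+o(1))\sqrt{p_c/(3p)}\,\log n\big)$.\\
\emph{(iii)} In the critical window, $\Def=n^{\alpha_\lambda+o(1)}$.
\end{thm}

\begin{remark}
(i) Theorem~\ref{thm-main} is the case $\tau=0$. Since $\kappa(\gamma)$ increases to infinity, the ratio $\Def/np$ switches from vanishing to diverging at a constant multiple of $p_c\log n$. This transition lies inside the dense regime of \cite{DGH} and is invisible in \eqref{eq-DGH}.\\
(ii) In the critical window $M_{n,p}=(t_\lambda+o(1))Np^2$, so part (iii) contains the leading order of the maximal overlap there.\\
(iii) We find the leading term of $\log(\Def/np)$. The finer behavior of $\Def$, including its fluctuations, remains open.
\end{remark}

\subsection{Backgrounds and related works}

\noindent\textbf{Maximal overlap of independent graphs.}
The order of magnitude of the largest deviation of the overlap from its mean was found by Ma, Naves and Sudakov \cite{MNS} and by Bollob\'as and Scott \cite{BS}. Leading constants were obtained in \cite{DDG} for $p=n^{-a}$ with $1/2<a<1$, in \cite{DGH} on both sides of the critical window, and recently in \cite{Zhu} for bounded average degree. For random regular graphs of fixed degree, \cite{DM} finds the order of the second term. For $p\gg p_c$ we know of no earlier estimate more precise than \eqref{eq-DGH}.

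\smallskip
\noindent\textbf{Correlated random graphs.}
For dense correlated graphs and their Gaussian analogue, detection and recovery of the latent permutation become possible at $NI(\rho)\sim n\log n$ \cite{WXYtest,WXYrec,Gan}. We use the correlated model as a planted version of our problem, in the spirit of \cite{AC}. From Wu, Xu and Yu \cite{WXYtest} we borrow the decomposition of second moments along edge orbits, and the idea of truncating on the set of fixed points. Their impossibility result keeps a multiplicative distance from the threshold, whereas we work at additive distance $n^{1/2+o(1)}$ from $\log n!$.

\smallskip
\noindent\textbf{Planted matching.}
Near a fixed permutation, the overlap is approximately the objective of a linear assignment problem with a planted matching. For independent Gaussian weights with squared mean gap close to $4\log n$, Dai, Cullina and Kiyavash \cite{DCK} found that the number of errors jumps to $n^{1/2+o(1)}$ because of long cycles. This is the closest precedent for our scale $\sqrt n$. Their converse requires a distance much larger than $\log\log n$ from the jump. Theorem~\ref{thm-main} corresponds to a bounded distance; moreover our weights are dependent, and we need a stretched exponential probability bound. We also use two ideas from Ding, Wu, Xu and Yang \cite{DWXY}: the Bhattacharyya coefficient controls improving cycles, and disjoint paths can be extracted by a second moment computation and Tur\'an's theorem (see also \cite{DG}).

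\subsection{Proof overview}

Section~\ref{sec-frame} rewrites the overlap as a likelihood ratio and identifies a scale $K$. Under the planted measure, the planted permutation can be improved by moving up to about $K$ vertices, but not many more.

Section~\ref{sec-neg} proves the negative result. A maximizer cannot be improved, so the union bound may be restricted to permutations that have no improvement. We show that this restriction saves a factor of roughly $e^{-K}$.

Section~\ref{sec-pos} proves the positive result by a truncated second moment. The deficit can be smaller than the error in Talagrand's inequality, so we cannot boost a weak bound by concentration as in \cite{DGH}. We show instead that the second moment ratio tends to one. The appendices contain the estimates on which both parts rely.

\section{Framework of the proof}\label{sec-frame}

Throughout, $p$ lies in one of the three regimes and $n$ is large. In particular $p\ge n^{-1/2}$. Constants $c,C$ may depend on the sequence $p$ and on fixed parameters. Put
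\[
\gamma=1+\frac{p_c\log n}{3p}\,,\qquad\mu=2\sqrt{\log n}\,,\qquad\omega=\mu\sqrt\gamma\,.
\]
In the Gaussian regime $\gamma\to\gamma_\infty:=1+\tau/3$.

\subsection{The planted measure}

Call $\rho>0$ \emph{admissible} if $NI(\rho)=\log n!-\Delta$ with $0\le\Delta=o(n)$. Let $a_e=(G_e-p)/\sqrt{pq}$ and $b_e=(\Gs_e-p)/\sqrt{pq}$. Let $x$ denote a copy of $\rho a_eb_e$, so that $I(\rho)=\Eb h(1+x)$. For admissible $\rho$,
\begin{equation}\label{eq-basic}
nI(\rho)=2\log n-2+o(1)\,,\qquad\rho\asymp p_c\,,\qquad-\rho\le x\le\rho/p=O(\gamma/\log n)=O(1)\,.
\end{equation}
The first relation is Stirling's formula. It gives $p^2h(1+\rho q/p)\le I(\rho)=O(p^2)$. Hence $x$ is bounded and $I(\rho)\asymp\Eb x^2=\rho^2$, which gives the rest.

Define
\[
\xi_{e,e'}=\log(1+\rho a_eb_{e'})\,,\qquad L_\pi=\exp\Big(\sum_e\xi_{e,\pi(e)}\Big)\,.
\]
The \emph{planted measure} $\Pb_*$ has density $L_\id$ with respect to the independent law $\Pb$. Under $\Pb_*$ the pairs $(G_e,\Gs_e)$ are independent, with Bernoulli$(p)$ marginals and correlation $\rho$. Writing $\xi_{e,e'}$ as a multilinear function of $(G_e,\Gs_{e'})$, we obtain
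\begin{equation}\label{eq-L-O}
\log L_\pi-NI(\rho)=\beta\big(\Ov(\pi)-Np^2-Npq\rho\big)-\beta'\big(|E|+|\Es|-2Np\big)\,,
\end{equation}
where
\[
\beta=\log\frac{(1+\rho q/p)(1+\rho p/q)}{(1-\rho)^2}=\frac{I'(\rho)}{pq}\asymp\frac{p_c}p\,,\qquad\beta'=\log\frac{1+\rho p/q}{1-\rho}=p\beta+O(\rho^2/p)\,.
\]
(The additive constant in \eqref{eq-L-O} is checked by taking $\Eb_*$ with $\pi=\id$.) Therefore
\begin{equation}\label{eq-Def-L}
\beta\Def=N\big[I(\rho)+I'(\rho)(\rho_*-\rho)\big]-\max_\pi\log L_\pi+(p\beta-\beta')\big(|E|+|\Es|-2Np\big)\,.
\end{equation}
By convexity of $I$, the first term is at most $\log n!$, with equality if $\rho=\rho_*$. The last term is centered and has standard deviation $O(n\rho^2/\sqrt p)=O(n^{1/4}\log n)$.

\begin{remark}\label{rmk-first-moment}
Take $\rho=\rho_*$. The expected number of $\pi$ with $L_\pi\ge n!e^{-y}$ is $\Eb_*[n!L_\id^{-1};L_\id\ge n!e^{-y}]$. This is at most $e^y$, and by the Berry--Esseen theorem it diverges for $y=3\log n$. By \eqref{eq-Def-L}, the first two terms of \eqref{eq-def} therefore give the first moment threshold up to an error of order $\sqrt{np\log n}$.
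\end{remark}

\subsection{Scores and the critical level}

For $i,j\in[n]$, possibly equal, the \emph{score} of matching $i$ to $j$ is
\[
w_{ij}=\sum_{\ell\ne i,j}\xi_{\{i,\ell\},\{j,\ell\}}\,.
\]
Let $W$ be a sum of $n$ independent copies of $\log(1+x)$, and put
\[
\psi(\theta)=\log\Eb e^{\theta W}\,,\qquad\nu(dw)=\sqrt n\,e^{w/2}\,\Pb[W\in dw]\,.
\]

We give a heuristic derivation of Theorem~\ref{thm-all}-(i), which the proofs do not rely on. Under $\Pb_*$, an off-diagonal score has law close to $n^{-1/2}e^{-w/2}\nu(dw)$, and a diagonal score has law close to $n^{-1/2}e^{w/2}\nu(dw)$. The measure $\nu$ is close to $e^{\gamma/2}\mathcal N(0,\mu^2)$. A cycle improves the identity when its off-diagonal scores sum to more than its diagonal scores.

Attach potentials $u_0,u_1,\ldots\ge0$ to the alternating sequence of diagonal and off-diagonal scores along a path, and ask the $j$-th score to be about $s+u_{j-1}+u_j$. The gains and losses then telescope. The expected number of such paths with $m$ vertices is roughly
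\[
\sqrt n\,e^{s/2}\big(e^{\gamma}\|T_{s/\mu}\|^2\big)^m\,.
\]
Long paths exist as long as $s<\kappa(\gamma)\mu$. The number of disjoint ones is limited by the supply $\sqrt n\,e^{s/2}$ of their short subpaths. This suggests about $\sqrt n\,e^{\kappa(\gamma)\sqrt{\log n}}$ independent chances to improve, all of which a maximizer has to miss.

Accordingly, we define the \emph{critical level}
\[
s_n=\begin{cases}\kappa(\gamma_\infty)\mu&\text{in the Gaussian regime,}\\ \omega&\text{in the intermediate regime,}\\(2\alpha_\lambda-1)\log n&\text{in the critical window.}\end{cases}
\]
Fix a sufficiently small $\delta>0$, and put $s_\pm=s_n\pm\delta\omega$ and $K_\pm=\sqrt n\,e^{s_\pm/2}$. Then $n^{0.49}\le K_-\le K_+\le n^{1-c}$. We will prove the following two propositions.

\begin{proposition}\label{prop-neg}
For $\rho=\rho_*$, with $\Pb$-probability $1-o(1)$ we have $\max_\pi\log L_\pi\le\log n!-K_-/\log^7n$.
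\end{proposition}

\begin{proposition}\label{prop-pos}
Let $\Delta=K_+\log^4n$ and $NI(\rho)=\log n!-\Delta$. With $\Pb$-probability $1-o(1)$ we have $\max_\pi\log L_\pi\ge\log n!-2\Delta$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm-main} and \ref{thm-all} assuming the propositions]
For both choices of $\rho$ we have $\beta\asymp p_c/p$. By \eqref{eq-Def-L}, with high probability
\[
cK_-/\log^7n\le(p_c/p)\Def\le CK_+\log^4n\,.
\]
Since $\log\log n=o(\omega)$, this gives $|\log(\Def/np)-s_n/2|\le\delta\omega$. As $\delta$ is arbitrarily small, the theorems follow. In the critical window we use $\omega\asymp\log n$ and $np=n^{1/2+o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-main}]
For $p=1/2$ the edit distance equals $N/2-N\rho_*/2+2\Def$. Since $I(\rho)=\rho^2/2+O(\rho^4)$, we have $N\rho_*=\sqrt{2N\log n!}+O(\sqrt n\log^{3/2}n)$, which proves (i). For (ii), the middle term of \eqref{eq-def} is asymptotically normal with variance $2Np^3q$, while $\Def/\sqrt{2Np^3q}=p^{-1/2}e^{-(\kappa_0+o(1))\sqrt{\log n}}$.
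\end{proof}

\subsection{Estimates on the scores}

The next four lemmas hold for every admissible $\rho$ and are proved in the appendices. The first describes the two sides of the critical level.

\begin{lemma}\label{lem-tail}
\emph{(i)} There are constants $\eta,C>0$, a number $B=O(\log n)$, and a function $f$ with $1\le f\le C$ on $[0,B]$ and $f=0$ elsewhere, such that
\[
\int f(w-s_--v+\zeta)\,\nu(dw)\ge e^{10\eta\gamma}f(v)\qquad\text{for all }v\in[0,B],\ |\zeta|\le10\eta\gamma\,.
\]
\emph{(ii)} In the Gaussian regime, $\frac12\log n+\psi(\frac12+\frac t\mu)\to\frac12(\gamma_\infty+t^2)$ for every $t\in\mathbb R$.\\
\emph{(iii)} In the other two regimes, there are a constant $c>0$ and $\theta\in[\frac12,1-c]$ such that
\[
\tfrac12\log n+\psi(\theta)-(\theta-\tfrac12)s_+\le-c\gamma\,.
\]
\end{lemma}

The second lemma linearizes the problem near the identity. Let $S=S(\pi)$ be the set of points moved by $\pi$. For $i,j\in S$, let $w^S_{ij}$ be the part of the sum $w_{ij}$ with $\ell\notin S$. Then
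\begin{equation}\label{eq-linear}
\log\frac{L_\pi}{L_\id}=\sum_{i\in S}\big(w^S_{i\pi(i)}-w^S_{ii}\big)+\sum_{e\subset S}\big(\xi_{e,\pi(e)}-\xi_{e,e}\big)\,.
\end{equation}
We collect the contributions of the pairs inside $S$ in
\[
R(\pi)=\Big|\sum_{e\subset S}\big(\xi_{e,\pi(e)}-\xi_{e,e}\big)\Big|+\sum_{i\in S}\Big(|w_{ii}-w^S_{ii}|+|w_{i\pi(i)}-w^S_{i\pi(i)}|\Big)\,.
\]

\begin{lemma}\label{lem-linear}
Fix $\eta,c_0>0$. With $\Pb_*$-probability $1-O(n^{-10})$, every $\pi$ with $|S(\pi)|\le n^{1-c_0}$ satisfies $R(\pi)\le\eta\gamma|S(\pi)|$.
\end{lemma}

The last two lemmas show that the scores behave independently. The errors are multiplicative, which matters because we apply them to very rare events. Call a simple bipartite graph \emph{small} if it has maximum degree at most $3$ and at most $\log^3n$ edges.

\begin{lemma}\label{lem-column}
Place independent standardized Bernoulli$(p)$ variables on the vertices of a small graph $\Gamma$. For an edge $e$, let $x_e$ be $\rho$ times the product of the variables at its ends. Let $g_e$ be $C^2$ functions on $[-\rho,\rho/p]$ with $g_e(0)=1$ and $|g_e'|,|g_e''|\le\log^3n$. Then
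\[
\Eb\prod_{e\in\Gamma}g_e(x_e)=\big(1+O(n^{-1.2})\big)\prod_{e\in\Gamma}\Eb g_e(x_e)\,.
\]
\end{lemma}

\begin{lemma}\label{lem-decouple}
Let $V\subset[n]$, and let $\Gamma\subset V\times V$ contain the diagonal and be small as a bipartite graph. Let $f_{ij}>0$ be $C^2$ functions on $\mathbb R$ with $|f_{ij}'|\le\Lambda f_{ij}$ and $|f_{ij}''|\le\Lambda^2f_{ij}$, where $\Lambda=O(\log n/\gamma)$. Then, uniformly in $\Gamma$ and the functions,
\[
\Eb_*\prod_{(i,j)\in\Gamma}f_{ij}(w_{ij})=(1+o(1))\prod_{i\in V}\Eb\big[e^Wf_{ii}(W)\big]\prod_{(i,j)\in\Gamma,\,i\ne j}\Eb f_{ij}(W)\,.
\]
\end{lemma}

\section{The negative result via improving cycles}\label{sec-neg}

This section proves Proposition~\ref{prop-neg}. We take $\rho=\rho_*$, $s=s_-$ and $K=K_-$, and let $\eta,B,f$ be as in Lemma~\ref{lem-tail}-(i). Put
\[
r=\lceil\log^2n\rceil\,,\qquad J=\lceil K/\log^7n\rceil\,,\qquad k=Jr\,.
\]
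Let $\mathcal M$ be the event that the identity maximizes $\Ov$.

\begin{proposition}\label{prop-not-opt}
We have $\Pb_*[\mathcal M]\le\exp(-2K/\log^7n)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop-neg} assuming Proposition~\ref{prop-not-opt}]
By \eqref{eq-L-O}, $L_\pi$ and $\Ov(\pi)$ have the same maximizers. With $y=K/\log^7n$, symmetry gives
\[
\Pb\big[\max_\pi L_\pi\ge n!e^{-y}\big]\le n!\,\Pb\big[L_\id\ge n!e^{-y},\,\mathcal M\big]\le e^y\,\Pb_*[\mathcal M]\le e^{-y}\,.\qedhere
\]
\end{proof}

To prove Proposition~\ref{prop-not-opt}, it is enough to find a large improvement with polynomially small probability.

\begin{proposition}\label{prop-improve}
With $\Pb_*$-probability at least $1/(2n)$, there is $\pi$ with $|S(\pi)|=k$ and $\log(L_\pi/L_\id)\ge\eta k$.
\end{proposition}

\subsection{Concentration of the best improvement}

\begin{proof}[Proof of Proposition~\ref{prop-not-opt} assuming Proposition~\ref{prop-improve}]
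Let $\Ov_S(\pi)$ be the part of the sum $\Ov(\pi)$ over the pairs that meet $S$. Put $z=\eta k/\beta=O(knp^2)$ and $\Theta=\lceil C_1knp^2\rceil$, where $C_1$ is a large constant. Define
\[
Z=\max_{\pi:\,|S(\pi)|=k}\Big\{\min\big(\Ov_{S(\pi)}(\pi),\Theta\big)-\Ov_{S(\pi)}(\id)\Big\}\,.
\]
On $\mathcal M$ we have $Z\le0$. Under $\Pb_*$, the graph $G\cap\Gs$ is an \ER graph of density $O(p^2)$, and $np^2=\Omega(\log n)$. So its maximum degree is $O(np^2)$ with probability $1-O(n^{-5})$. On that event, $\Ov_S(\id)+z\le\Theta$ for all $|S|=k$ if $C_1$ is large. Proposition~\ref{prop-improve} and \eqref{eq-L-O} then give $\Pb_*[Z\ge z]\ge1/(3n)$.

Let $Z_e$ be the value of $Z$ after resampling the coordinate $(G_e,\Gs_e)$. Then $|Z-Z_e|\le3$. Given the graphs, fix a maximizer $\pi$ in the definition of $Z$, write $S=S(\pi)$, and fix $\min(\Ov_S(\pi),\Theta)$ nonzero terms of $\Ov_S(\pi)$. These terms use at most $2\Theta$ coordinates. Resampling any other coordinate $e$ can decrease $Z$ only if $e$ meets $S$ and becomes an edge of both graphs, which has probability $O(p^2)$. Hence
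\[
\sum_e\Eb_*\big[(Z-Z_e)_+^2\mid G,\Gs\big]\le9\big(2\Theta+O(knp^2)\big)=O(\Theta)\,.
\]
The symmetrized modified logarithmic Sobolev inequality \cite[Chapter 6]{BLM} states that for a function of independent coordinates and every real $u$,
\[
\operatorname{Ent}(e^{uZ})\le\sum_e\Eb_*\Big[e^{uZ}\,u(Z-Z_e)_+\big(1-e^{-u(Z-Z_e)_+}\big)\Big]\,.
\]
For $|u|\le1/3$ the right side is at most $C\Theta u^2\Eb_*e^{uZ}$, where we may assume $C\ge1$. Integrating (the Herbst argument) gives $\log\Eb_*e^{u(Z-\Eb_*Z)}\le C\Theta u^2$ in this range. Applying this with $u=\pm z/(4C\Theta)$, we get
\[
\Pb_*[Z\le0]\cdot\Pb_*[Z\ge z]\le\exp\big(-z^2/(8C\Theta)\big)\,.
\]
Finally $z^2/\Theta\asymp k/\log n\ge K/\log^6n$, and the proposition follows.
\end{proof}

\subsection{Constructing the cycles}

\begin{proof}[Proof of Proposition~\ref{prop-improve}]
\textbf{Smoothing the scores.} Put $d=\eta\gamma$ and $\Lambda=10\log n/d$. Let $\chi$ be the probability density proportional to $1/\cosh(\Lambda t)$, so that $|\chi'|\le\Lambda\chi$ and $|\chi''|\le\Lambda^2\chi$. Add to each $w_{ij}$ an independent variable with density $\chi$, and call the result $\widetilde w_{ij}$. Define
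\[
g_0(t)=\Eb\chi(t-W)\,,\qquad g_1(t)=\Eb\big[e^W\chi(t-W)\big]\,,\qquad H(t)=\int_{|t-w|\le d}\chi(t-w)\,\nu(dw)\,.
\]
For $\Gamma$ as in Lemma~\ref{lem-decouple}, that lemma shows that the joint density of $(\widetilde w_{ij})_{(i,j)\in\Gamma}$ is uniformly $1+o(1)$ times a product density. The factors are $g_1$ on the diagonal and $g_0$ off it. From the definition of $\nu$,
\begin{equation}\label{eq-H}
H(t)\le\sqrt n\,e^{(d+t)/2}g_0(t)\,,\qquad H(t)\le\sqrt n\,e^{(d-t)/2}g_1(t)\,.
\end{equation}

\noindent\textbf{Weights on paths.} A \emph{path} is a sequence of distinct vertices. The \emph{steps} of a path $P=(i_1,\dots,i_r)$ are
\[
(i_1,i_1),\ (i_1,i_2),\ (i_2,i_2),\ \dots,\ (i_r,i_r)\,.
\]
Let $t_1,\dots,t_{2r-1}$ be their smoothed scores. Set $(\sigma_j,g_{(j)})=(s,g_1)$ for odd $j$, and $(\sigma_j,g_{(j)})=(s+5d,g_0)$ for even $j$. Define potentials by $u_0=0$ and $u_j=t_j-\sigma_j-u_{j-1}$. For $v\in[0,B]$, Lemma~\ref{lem-tail}-(i) gives
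\begin{equation}\label{eq-A}
A_j(v):=\int H(\sigma_j+v+u)f(u)\,du=\int_{-d}^d\chi(\zeta)\int f(w+\zeta-\sigma_j-v)\,\nu(dw)\,d\zeta\ge e^{9d}f(v)\,.
\end{equation}
Define the weight $Q_P=\prod_{j=1}^{2r-1}Q_{P,j}$, where
\[
Q_{P,j}=\frac{H(t_j)f(u_j)}{g_{(j)}(t_j)A_j(u_{j-1})}\quad\text{if }u_{j-1}\in[0,B]\,,\qquad Q_{P,j}=0\quad\text{otherwise}.
\]
The factor $Q_{P,j}$ depends only on $t_1,\dots,t_j$, vanishes unless $u_j\in[0,B]$, and satisfies
\begin{equation}\label{eq-markov}
\int Q_{P,j}\,g_{(j)}(t_j)\,dt_j=\one\{u_{j-1}\in[0,B]\}\,.
\end{equation}
Integrating from the last step to the first, we get $\Eb_*Q_P=1+o(1)$.

Consider a subpath with $m$ vertices. It consists of steps $j,\dots,j'$ with $j,j'$ odd, and
\begin{equation}\label{eq-telescope}
\sum_{i=j}^{j'}(-1)^it_i=5d(m-1)-s-u_{j-1}-u_{j'}\,.
\end{equation}
If the product of the corresponding factors is nonzero, then $u_{j-1},\dots,u_{j'}\in[0,B]$. In that case \eqref{eq-H}, \eqref{eq-A} and \eqref{eq-telescope} give
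\begin{equation}\label{eq-run}
\prod_{i=j}^{j'}Q_{P,i}\le n^{m-1/2}\exp\Big(\frac{5d(m-1)-s}{2}-8d(2m-1)\Big)\frac{f(u_{j'})}{f(u_{j-1})}\le\frac{Cn^m}{K}\,.
\end{equation}

\noindent\textbf{Intersecting pairs.} Let $P,P'$ be paths with $r$ vertices that share $m\ge1$ vertices. Their steps together form a small bipartite graph. The steps of $P'$ that are also steps of $P$ form some number $j\ge1$ of maximal runs. Each run is a common subpath, and the runs have $m$ vertices in total.

Bound the factors of $Q_{P'}$ in each run by \eqref{eq-run}. Then use \eqref{eq-markov} to integrate out the unshared scores of $P'$ from last to first, and finally the scores of $P$. This gives
\[
\Eb_*[Q_PQ_{P'}]\le(1+o(1))\,n^m(C/K)^j\,.
\]
Given $P$, the runs are determined by their lengths and their starting positions in $P$ and $P'$, which leaves at most $r^{3j}$ choices. There are at most $n^{r-m}$ choices for the other vertices of $P'$. Hence
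\[
Y:=\sum_{P\cap P'\neq\emptyset}Q_PQ_{P'}\qquad\text{satisfies}\qquad\Eb_*Y\le2n^{2r}\sum_{j\ge1}(Cr^3/K)^j=O(n^{2r}r^3/K)\,.
\]

Let $D$ be the largest number of vertex-disjoint paths with positive weight. The Motzkin--Straus form of Tur\'an's theorem \cite{MS} says that for nonnegative weights $y_v$ on a graph with independence number $D$, we have $(\sum_vy_v)^2\le D\sum y_uy_v$. Here the last sum is over ordered pairs of equal or adjacent vertices. Thus $\sum_PQ_P\le\sqrt{DY}$. Since $\Eb_*\sum_PQ_P=(1+o(1))n^r$, the Cauchy--Schwarz inequality gives $\Eb_*D\ge cK/r^3\ge J+1$. As $D\le n$, we conclude that $\Pb_*[D\ge J]\ge1/n$.

\smallskip
\noindent\textbf{Closing the paths.} For $i\ne j$ we have $\Eb_*e^{-w_{ij}}=(1+O(\rho^2))^n=n^{O(1)}$. So outside an event of probability $O(n^{-8})$, all off-diagonal scores are at least $-C\log n$, all $|\widetilde w_{ij}-w_{ij}|$ are at most $d$, and the conclusion of Lemma~\ref{lem-linear} holds for supports of size $k$.

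Suppose in addition that $D\ge J$. Take $J$ disjoint paths of positive weight and close each into a cycle. This defines $\pi$ with $|S(\pi)|=k$. By \eqref{eq-telescope}, each cycle contributes to $\sum_{i\in S(\pi)}(w_{i\pi(i)}-w_{ii})$ at least
\[
5d(r-1)-s-B-d(2r-1)-C\log n\ge2dr\,,
\]
because $s,B=O(\log n)$ and $dr\ge\eta\log^2n$. By \eqref{eq-linear}, $\log(L_\pi/L_\id)\ge2dk-R(\pi)\ge dk\ge\eta k$.
\end{proof}

\section{The positive result via a truncated second moment}\label{sec-pos}

This section proves Proposition~\ref{prop-pos}. We take $s=s_+$ and $K=K_+$, let $\Delta,\rho$ be as in that proposition, and write $I=I(\rho)$.

We localize $\log L_\pi$ with the Fej\'er kernel
\[
\Phi(y)=\int_{-1}^1(1-|t|)e^{\mathrm ity}\,dt=\Big(\frac{\sin(y/2)}{y/2}\Big)^2\,.
\]
Put $\Phi_\pi=\Phi\big((\log L_\pi-NI)/n^{0.4}\big)$ and $\overline\Phi=\Eb_*\Phi_\id$. Under $\Pb_*$, the variable $\log L_\id$ is a sum of i.i.d.\ bounded terms, with mean $NI$ and variance of order $n\log n$. The Berry--Esseen theorem, applied to intervals of length $n^{0.4}$, gives
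\begin{equation}\label{eq-Phi}
\overline\Phi\asymp\frac{n^{-0.1}}{\sqrt{\log n}}\,,\qquad\Eb_*\big[\Phi_\id\mid(G_e,\Gs_e)_{e\cap V\neq\emptyset}\big]=O(\overline\Phi)\quad\text{for }|V|=O(1)\,.
\end{equation}

\begin{definition}[Good events]
A permutation is \emph{generic} if it has fewer than $\log^3n$ fixed points and fewer than $\log^3n$ cycles of length two. Let $\mathcal W_\pi$ be the event $|\log L_\pi-NI|\le n^{0.48}$. Let $\mathcal G_\pi$ be the event that $\mathcal W_\pi$ holds and
\[
\sum_{\sigma:\ \pi^{-1}\sigma\text{ not generic}}L_\sigma\one_{\mathcal W_\sigma}\le n!/n\,.
\]
\end{definition}

\begin{proposition}\label{prop-two-point}
Uniformly over generic $\pi$, we have $\Eb[L_\id\Phi_\id L_\pi\Phi_\pi]=\overline\Phi^2+O(n^{-0.29})$.
\end{proposition}

\begin{proposition}\label{prop-good}
We have $\Eb_*[\Phi_\id\one_{\mathcal G_\id}]=(1-o(1))\overline\Phi$.
\end{proposition}

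\begin{proof}[Proof of Proposition~\ref{prop-pos} assuming Propositions~\ref{prop-two-point} and \ref{prop-good}]
Let $X=\frac1{n!}\sum_\pi L_\pi\Phi_\pi\one_{\mathcal G_\pi}$. By symmetry, $\Eb X=(1-o(1))\overline\Phi$. In $\Eb X^2$, the pairs $(\pi,\sigma)$ with $\pi^{-1}\sigma$ generic contribute at most $\overline\Phi^2+O(n^{-0.29})$. The other pairs contribute at most $1/n$, by the definition of $\mathcal G_\pi$ and because $\Eb L_\pi=1$. Since $\overline\Phi^2=n^{-0.2-o(1)}$, we get $\Pb[X>0]\ge(\Eb X)^2/\Eb X^2\to1$. If $X>0$, some $\mathcal W_\pi$ holds, and then $\log L_\pi\ge NI-n^{0.48}\ge\log n!-2\Delta$.
\end{proof}

\subsection{The two-point estimate}

A permutation $\pi$ splits the $N$ pairs into orbits $\mathcal O$, and distinct orbits involve independent variables. For $z\in\mathbb C$, let $\mathsf M_z$ be the matrix of the kernel $(1+\rho ab)^z$ in the orthonormal basis $\{1,a\}$:
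\[
\mathsf M_z=\begin{pmatrix}m_0(z)&m_1(z)\\m_1(z)&m_2(z)\end{pmatrix},\qquad\big(m_0(z),m_1(z),m_2(z)\big)=\Eb\big[(1+\rho ab)^z\,(1,a,ab)\big]\,,
\]
where $a,b$ are independent standardized Bernoulli$(p)$ variables. Then
\begin{equation}\label{eq-orbit}
\Eb\exp\Big(\sum_{e\in\mathcal O}\big(z\xi_{e,e}+z'\xi_{e,\pi(e)}\big)\Big)=\operatorname{tr}(\mathsf M_z\mathsf M_{z'})^{|\mathcal O|}\,.
\end{equation}
For $z=z'=1$ this equals $1+\rho^{2|\mathcal O|}$, as in \cite{WXYtest}.

\begin{proof}[Proof of Proposition~\ref{prop-two-point}]
Let $z=1+\mathrm it$ and $z'=1+\mathrm it'$ with $|t|,|t'|\le n^{-0.4}$. From $(1+x)^z=1+zx+O(|t|x^2)$ and $\Eb|a|^3=O(p^{-1/2})$ we get
\[
m_0(z)=1+O(\rho^2)\,,\qquad m_1(z)=O(\epsilon)\,,\qquad m_2(z)=O(\rho)\,,\qquad\text{where }\epsilon=n^{-0.4}\rho^2/\sqrt p\,.
\]
Also $|m_0(z)|\le1$. The matrix $\mathsf M_z\mathsf M_{z'}$ has off-diagonal entries $O(\epsilon)$, and diagonal entries $m_0(z)m_0(z')+O(\epsilon^2)$ and $O(\rho^2)$. So its eigenvalues are also $m_0(z)m_0(z')+O(\epsilon^2)$ and $O(\rho^2)$.

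A generic permutation has $O(\log^6n)$ orbits of length one and $O(n)$ orbits of length two. Hence $\sum_{\mathcal O}(C\rho^2)^{|\mathcal O|}\le n^{-1+o(1)}$. Moreover $N\epsilon^2\le n^{-0.3+o(1)}$. Multiplying \eqref{eq-orbit} over all orbits, we find
\[
\Eb\big[L_\id^zL_\pi^{z'}\big]=m_0(z)^Nm_0(z')^N\big(1+O(n^{-0.29})\big)=\Eb L_\id^z\cdot\Eb L_\id^{z'}+O(n^{-0.29})\,.
\]
The proposition follows on inserting the Fourier representation of $\Phi$.
\end{proof}

\subsection{Controlling permutations that move many vertices}

\begin{lemma}\label{lem-large}
There is $c_0>0$ such that with $\Pb_*$-probability $1-O(n^{-10})$, the sum of $L_\pi$ over non-generic $\pi$ with $|S(\pi)|>n^{1-c_0}$ is at most $L_\id+n!/n^2$.
\end{lemma}

\begin{proof}
Let $L_{\pi,S}$ be the part of the product $L_\pi$ over the pairs that meet $S$. Suppose $\pi$ has $F$ fixed points and $S=S(\pi)$. At most $n/2$ orbits of length one meet $S$, and $n\rho^2+N\rho^4=O(\log^2n)$. So \eqref{eq-orbit} gives
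\begin{equation}\label{eq-ELpi}
\Eb_*L_{\pi,S}\le e^{O(\log^2n)}\,,\qquad\Eb_*L_\pi\le e^{\rho^2F^2/2+O(\log^2n)}\,.
\end{equation}

Choose a small constant $c_1>0$ such that $\rho^2F\le\log F$ for $3\le F\le c_1n$. This is possible because $F/\log F$ is increasing and $\rho^2=O(\log n/n)$. At most $n!/j!$ permutations have at least $j$ fixed points, and the same holds for cycles of length two. Thus the sum of $\Eb_*L_\pi$ over non-generic $\pi$ with $F\le c_1n$ is at most
\[
n!\,e^{O(\log^2n)}\Big(\frac1{\lceil\log^3n\rceil!}+\sum_{F\ge\log^3n}\frac{F^{F/2}}{F!}\Big)\le n!\,e^{-\log^3n}\,.
\]
By Markov's inequality, these permutations contribute at most $n!/n^2$ with the required probability.

Now let $|S|=k\le(1-c_1)n$. The number $N_S\le kn$ of pairs meeting $S$ satisfies $N_SI\ge(1+c_1-o(1))k\log n$. For $0\le u\le1$ we have $\log\Eb_*e^{-u\xi_{e,e}}\le-uI+Cu^2\rho^2$. The Chernoff bound with a small constant $u$ gives $c_0>0$ such that
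\[
\Pb_*\big[L_{\id,S}\le n^{(1+c_1/2)k}\big]\le n^{-2c_0k}\,.
\]
For $k>n^{1-c_0}$ there are at most $(en^{c_0})^k$ sets of size $k$. So with probability $1-O(n^{-10})$, we have $L_{\id,S}>n^{(1+c_1/2)|S|}$ whenever $n^{1-c_0}<|S|\le(1-c_1)n$. On this event, the sum of $L_\pi/L_\id=L_{\pi,S}/L_{\id,S}$ over the corresponding permutations is at most $\sum_\pi n^{-(1+c_1/2)|S(\pi)|}L_{\pi,S(\pi)}$. At most $n^k$ permutations move $k$ points, so by \eqref{eq-ELpi} the last sum has expectation $O(n^{-10})$. Markov's inequality completes the proof.
\end{proof}

\subsection{Controlling permutations that move few vertices}

This is where the constant $\kappa(\gamma)$ is matched. For a path $P=(i_1,\dots,i_j)$, write $|P|=j$ and
\[
\loss(P)=w_{i_1i_1}-w_{i_1i_2}+w_{i_2i_2}-\dots+w_{i_ji_j}\,.
\]
Only about $K$ short paths have loss below $s$. A permutation that moves many more than $K$ vertices must therefore mostly avoid such paths, and we show that it then cannot compete with the identity. Let $c_0$ be as in Lemma~\ref{lem-large}.

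\begin{lemma}\label{lem-small}
There is a constant $m$ such that $\Sigma=\sum_{|P|\le m}(s-\loss(P))_+$ has the following properties.\\
\emph{(i)} $\Eb_*[\Phi_\id\Sigma]=O(K\overline\Phi)$.\\
\emph{(ii)} With $\Pb_*$-probability $1-O(n^{-10})$, if $\Sigma\le K\log n$ then
\[
\sum_{\pi:\ K\log^2n\le|S(\pi)|\le n^{1-c_0}}L_\pi\le L_\id\,.
\]
\end{lemma}

\begin{proof}
\textbf{Choice of parameters.} In the intermediate regime and the critical window, take $m=1$ and take $\theta$ from Lemma~\ref{lem-tail}-(iii).

In the Gaussian regime, $s/\mu$ converges to some $\kappa>\kappa(\gamma_\infty)$, so $e^{\gamma_\infty}\|T_\kappa\|^2<1$. Let $X_j,Y_j$ be independent standard normal variables, and let
\begin{equation}\label{eq-Am}
\mathcal A_m=\Big\{\sum_{j=i}^{i'}X_j-\sum_{j=i}^{i'-1}Y_j\ge\kappa\ \text{ for all }1\le i\le i'\le m\Big\}\,.
\end{equation}
By Lemma~\ref{lem-walk}, we can choose a large constant $t$, and then a large constant $m$, such that
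\begin{equation}\label{eq-choice}
e^{\gamma_\infty m}\,\Eb\big[e^{t\sum_{j\le m}(Y_j-X_j)}\one_{\mathcal A_m}\big]<1\,.
\end{equation}
Set $\theta=\frac12+t/\mu$.

\smallskip
\noindent\textbf{Proof of (i).} By \eqref{eq-Phi} it suffices to show $\Eb_*\Sigma=O(K)$. In the Gaussian regime, use $y_+\le e^{y/2}$. Lemmas~\ref{lem-decouple} and \ref{lem-tail}-(ii) show that the paths with $j$ vertices contribute
\[
O\big(n^je^{s/2+(2j-1)\psi(1/2)}\big)=O(K)\,.
\]
In the other regimes, use $y_+\le Ce^{(1-\theta)y}$. Then $\Eb_*\Sigma=O(ne^{(1-\theta)s+\psi(\theta)})=O(K)$ by Lemma~\ref{lem-tail}-(iii).

\smallskip
\noindent\textbf{Reduction of (ii) to blocks.} Fix $\pi$ whose support $S$ has size $k$ in the stated range. Write the length of each nontrivial cycle as $jm+j'$, where $0\le j'\le m$ and $j+j'\ge2$, and where $j'=0$ if $m=1$. Cut the cycle into $j$ \emph{blocks} of $m$ consecutive vertices, followed by $j'$ single vertices. For a block $\mathsf B$, let
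\[
\pen(\mathsf B)=\max_{P\subset\mathsf B}\big(s-\loss^S(P)\big)_+\,,
\]
where $P$ ranges over the subpaths of $\mathsf B$ and $\loss^S$ is computed from the scores $w^S$. The blocks are disjoint, so $\sum_{\mathsf B}\pen(\mathsf B)\le\Sigma+R(\pi)$.

Let $\eta>0$ be a small constant. Let $\mathcal E$ be the event that $\Sigma\le K\log n$ and the conclusion of Lemma~\ref{lem-linear} holds. On $\mathcal E$, both $\Sigma$ and $R(\pi)$ are at most $\eta\gamma k$. Under $\Pb_*$, the variables between $S$ and $S^c$ have density $\exp(\sum_{i\in S}w^S_{ii})$ with respect to $\Pb$. So \eqref{eq-linear} gives
\begin{equation}\label{eq-frac}
\Eb_*\big[(L_\pi/L_\id)^\theta\one_{\mathcal E}\big]\le e^{3\eta\gamma k}\,\Eb\exp\Big(\sum_{i\in S}\big[(1-\theta)w^S_{ii}+\theta w^S_{i\pi(i)}\big]-\sum_{\mathsf B}\pen(\mathsf B)\Big)\,.
\end{equation}

Under $\Pb$, the rows $\mathbf a_i=(a_{\{i,\ell\}})_{\ell\notin S}$ and $\mathbf b_i=(b_{\{i,\ell\}})_{\ell\notin S}$ with $i\in S$ are i.i.d., and $w^S_{ij}$ is a function of $(\mathbf a_i,\mathbf b_j)$. For a block labelled $1,\dots,m$ and followed by the vertex $m+1$, define the kernel
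\[
\mathcal K(\mathbf b_1,\mathbf b_{m+1})=\Eb\Big[\exp\Big(\sum_{i=1}^m\big[(1-\theta)w^S_{ii}+\theta w^S_{i,i+1}\big]-\pen(\mathsf B)\Big)\,\Big|\,\mathbf b_1,\mathbf b_{m+1}\Big]\,.
\]
It acts on $L^2$ of the law of a row. Let $\mathcal K_0$ be the same kernel for a single vertex with no penalty. The last expectation in \eqref{eq-frac} factorizes over cycles. Since $j+j'\ge2$, a cycle contributes
\begin{equation}\label{eq-trace}
\operatorname{tr}(\mathcal K^j\mathcal K_0^{j'})\le\|\mathcal K\|_\HS^j\,\|\mathcal K_0\|_\HS^{j'}\,,
\end{equation}
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.

\smallskip
\noindent\textbf{The norm of a block.} We claim that, uniformly in $k\le n^{1-c_0}$,
\begin{equation}\label{eq-HS}
\|\mathcal K\|_\HS\le(e^{-c\gamma}/n)^m
\end{equation}
for a constant $c>0$ that does not depend on $\eta$. The square of this norm is an expectation over two copies of the block glued at $\mathbf b_1$ and $\mathbf b_{m+1}$. It involves $4m$ scores $w_e$, arranged along a cycle of length $4m$. Apply Lemma~\ref{lem-column} to each of the $n-k$ columns $\ell\notin S$. For bounded real $\theta_e$ we have $(k/n)\psi(\theta_e)=o(1)$, and so
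\begin{equation}\label{eq-ring}
\Eb\exp\Big(\sum_e\theta_ew_e\Big)=(1+o(1))\exp\Big(\sum_e\psi(\theta_e)\Big)\,.
\end{equation}

In the intermediate regime and the critical window, $\pen(\mathsf B)\ge(2\theta-1)(s-w^S_{11})$. Hence $\|\mathcal K\|_\HS\le(1+o(1))e^{2\psi(\theta)-(2\theta-1)s}$, and \eqref{eq-HS} follows from Lemma~\ref{lem-tail}-(iii).

In the Gaussian regime, tilt the law of the $4m$ scores by $\exp(\frac12\sum_ew_e)$. By \eqref{eq-ring} and Lemma~\ref{lem-tail}-(ii), the normalizing constant is $(1+o(1))(e^{\gamma_\infty}/n)^{2m}$. For the same reason, the tilted moment generating function of $(w_e/\mu)_e$ converges everywhere to that of a standard Gaussian vector. This gives weak convergence, and uniform integrability of exponentials. As a function of the rescaled scores, $e^{-\pen(\mathsf B)}$ is at most $1$ and converges to $\one_{\mathcal A_m}$ locally uniformly off the boundary of $\mathcal A_m$. Therefore $n^m\|\mathcal K\|_\HS$ converges to the left side of \eqref{eq-choice}, which proves \eqref{eq-HS}. In this regime \eqref{eq-ring} also gives $\|\mathcal K_0\|_\HS=O(1/n)$.

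\smallskip
\noindent\textbf{Summation.} By \eqref{eq-trace} and \eqref{eq-HS}, a cycle of length $k'$ contributes at most $C_2(e^{-c\gamma}/n)^{k'}$, where $C_2$ is an integer constant. The sum of $C_2^{\#\text{cycles}}$ over all permutations of $k$ points is $C_2(C_2+1)\cdots(C_2+k-1)\le k!(k+1)^{C_2}$. Taking $\eta=c/6$, we get
\[
\sum_{\pi:\,|S(\pi)|=k}\Eb_*\big[(L_\pi/L_\id)^\theta\one_{\mathcal E}\big]\le(k+1)^{C_2}e^{-c\gamma k/2}\,.
\]
The sum of these bounds over $k\ge K\log^2n$ is $O(n^{-10})$. Since $\theta\le1$, the inequality $\sum_\pi(L_\pi/L_\id)^\theta\le1$ implies $\sum_\pi L_\pi\le L_\id$. Now (ii) follows from Markov's inequality and Lemma~\ref{lem-linear}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-good}]
Outside $\mathcal W_\id$ we have $\Phi_\id\le4n^{-0.16}=o(\overline\Phi)$. By Lemma~\ref{lem-small}-(i), the event $\Sigma>K\log n$ contributes $o(\overline\Phi)$ to $\Eb_*\Phi_\id$. So do the exceptional events in Lemmas~\ref{lem-large} and \ref{lem-small}-(ii).

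Suppose that none of these occurs. At most $2n^{K\log^2n}$ permutations move fewer than $K\log^2n$ points. Hence
\[
\sum_{\sigma\text{ not generic}}L_\sigma\one_{\mathcal W_\sigma}\le\big(2n^{K\log^2n}+2\big)\,n!\,e^{-\Delta+n^{0.48}}+\frac{n!}{n^2}\le\frac{n!}n\,,
\]
because $\Delta=K\log^4n$ and $K\ge n^{0.49}$. Thus $\mathcal G_\id$ holds.
\end{proof}

\appendix

\section{Tail estimates}\label{app-tail}

\subsection{The Hankel operator}

We use the Perron--Frobenius theorem in the following form. The norm of a symmetric Hilbert--Schmidt operator with a strictly positive kernel is a simple eigenvalue, and it has a strictly positive eigenfunction.

\begin{lemma}\label{lem-hankel}
The map $\kappa\mapsto\|T_\kappa\|$ is a continuous, strictly decreasing bijection from $\mathbb R$ to $(0,1)$.
\end{lemma}

\begin{proof}
The operator on $L^2(\mathbb R)$ with kernel $\phi(u+v)$ is a reflection composed with a Gaussian convolution, so it has norm $1$. After a translation, $T_\kappa$ is its compression to $L^2(\kappa/2,\infty)$. These compressions depend continuously on $\kappa$ in Hilbert--Schmidt norm. They tend to $0$ as $\kappa\to\infty$, and strongly to the full operator as $\kappa\to-\infty$. The norm is strictly monotone because a top eigenfunction cannot vanish on an interval.
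\end{proof}

\begin{lemma}\label{lem-walk}
Let $\mathcal A_m$ be as in \eqref{eq-Am}. For every $t>0$ there is $C=C(t,\kappa)$ such that for all $m\ge1$,
\[
\Eb\big[e^{t\sum_{j\le m}(Y_j-X_j)}\one_{\mathcal A_m}\big]\le C\big(\|T_\kappa\|^2+1/t\big)^{m-1}\,.
\]
\end{lemma}

\begin{proof}
Set $v_1=0$, $u_j=X_j-\kappa-(v_j)_+$ and $v_{j+1}=Y_j-\kappa-u_j$. By induction, $u_{i'}+\kappa$ is the minimum over $i\le i'$ of the alternating sum in \eqref{eq-Am}. So $\mathcal A_m=\{u_1,\dots,u_m\ge0\}$. Also
\[
\sum_{j\le m}(Y_j-X_j)=v_{m+1}+\sum_{j=2}^m\min(v_j,0)\,.
\]
Let $g(u)=\Eb e^{t(Y_1-\kappa-u)}$, which lies in $L^2(0,\infty)$. Integrating out the variables from last to first, the expectation in the lemma equals $(T_\kappa U^{m-1}g)(0)$, where
\[
Ug(u)=T_\kappa^2g(u)+(T_\kappa g)(0)\int_{-\infty}^0\phi(\kappa+u+v)e^{tv}\,dv\,.
\]
Since $\|\phi\|_2\le1$, we have $|(T_\kappa g)(0)|\le\|g\|_2$ for every $g\in L^2(0,\infty)$. By Minkowski's inequality, the last integral has $L^2$ norm at most $1/t$. Hence $\|U\|\le\|T_\kappa\|^2+1/t$.
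\end{proof}

\subsection{Proof of Lemma~\ref{lem-tail}}

We first expand $\psi$ for $p\gg p_c$. In this case $\rho\sim2p_c$, and
\[
n\Eb x^3=\frac{n\rho^3(q-p)^2}{pq}=24(\gamma-1)+o(\gamma)\,,\qquad n\Eb x^4\le\frac{n\rho^4}{p^2}=o(\gamma)\,.
\]
Taylor's formula gives $I(\rho)=\rho^2/2-\Eb x^3/6+O(\Eb x^4)$. For bounded $\theta$, it then gives
\[
\Eb(1+x)^\theta-1=\theta(\theta-1)\Big[I(\rho)+\frac{\theta-1}6\Eb x^3\Big]+O(\Eb x^4)\,.
\]
By \eqref{eq-basic}, $\psi(\theta)=\theta(\theta-1)\big[2\log n-2+4(\theta-1)(\gamma-1)\big]+o(\gamma)$. Since $\gamma=o(\log n)$, we obtain
\begin{equation}\label{eq-psi}
\log\int e^{tw/\mu}\,\nu(dw)=\frac12\log n+\psi\Big(\frac12+\frac t\mu\Big)=\frac{\gamma+t^2}2+o(\gamma)\qquad\text{for }t=O(\sqrt\gamma)\,.
\end{equation}

\noindent\textbf{The Gaussian regime.} Part (ii) is \eqref{eq-psi}. It implies that the image of $\nu$ under $w\mapsto w/\mu$ converges weakly to $e^{\gamma_\infty/2}\phi(y)\,dy$.

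The ratio $s_-/\mu$ converges to some $\kappa<\kappa(\gamma_\infty)$. So for a large constant $B_0$, the compression of $e^{\gamma_\infty/2}T_\kappa$ to $L^2(0,B_0)$ has norm $\Lambda_0>1$. Let $f_0$ be its top eigenfunction, which is continuous and positive on $[0,B_0]$. Normalize $f_0$ to have minimum $1$, and extend it by zero. Take $B=B_0\mu$ and $f(v)=f_0(v/\mu)$. For any sequences $v_n\in[0,B]$ and $\zeta_n=O(1)$ with $v_n/\mu\to v$, weak convergence gives
\[
\int f(w-s_--v_n+\zeta_n)\,\nu(dw)\to e^{\gamma_\infty/2}\int f_0(y-\kappa-v)\phi(y)\,dy=\Lambda_0f_0(v)\,.
\]
By compactness, (i) holds for any $\eta>0$ with $e^{10\eta\gamma_\infty}<\Lambda_0$.

\smallskip
In the remaining regimes we use the G\"artner--Ellis lower bound \cite[Theorem 2.3.6]{DZ}. Suppose $a_n\to\infty$ and $a_n^{-1}\log\int e^{a_nuy}\nu_n(dy)\to\mathcal L(u)$, with $\mathcal L$ finite and differentiable on $\mathbb R$. Then every fixed open interval containing $y$ has $\nu_n$-measure at least $\exp(a_n[\inf_u(\mathcal L(u)-uy)-o(1)])$. We will deduce that for fixed $0<y<y'<1$,
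\begin{equation}\label{eq-LD}
\nu\big([ys_n,y's_n]\big)\ge e^{c\gamma}\qquad\text{for some }c=c(y,y')>0\,.
\end{equation}
This implies (i). Indeed, $s_n\asymp\omega$ and $\gamma=O(\omega)$. Take $B=\delta\omega/4$ and $f=\one_{[0,B]}$, and take $\eta$ with $10\eta\gamma\le B$. The integral in (i) is then the $\nu$-measure of an interval of length $B$ inside $[s_n-2\delta\omega,s_n-B]$. For small $\delta$, every such interval contains one of finitely many intervals of the form in \eqref{eq-LD}. So (i) holds after decreasing $\eta$.

\smallskip
\noindent\textbf{The intermediate regime.} Apply the bound to the image of $\nu$ under $w\mapsto w/\omega$, with $a_n=\gamma$. By \eqref{eq-psi}, $\mathcal L(u)=(1+u^2)/2$. The exponent at $y$ is $(1-y^2)/2$, which proves \eqref{eq-LD}. For (iii), take $\theta=\frac12+\sqrt\gamma/\mu$. The left side of (iii) then equals $-\delta\gamma+o(\gamma)$.

\smallskip
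\noindent\textbf{The critical window.} Write $t=t_\lambda$. In $nI(\rho)$ and in $n\Eb[(1+x)^\theta-1-\theta x]$, the values of $x$ other than $\rho q/p$ contribute $O(np\rho^2)=o(1)$. Hence $1+\rho q/p\to t$, and
\[
\psi(\theta)/\log n\to\Psi(\theta):=\lambda\big(t^\theta-1-\theta(t-1)\big)\,.
\]
The function $\Psi$ is convex, with $\Psi(0)=\Psi(1)=0$, $\Psi'(1)=2$ and $\Psi'''>0$. The remainder formula for interpolation at the nodes $0,1,1$ gives $\Psi(\theta)>2\theta(\theta-1)$ on $(0,1)$. Therefore $\min\Psi>-1/2$.

On $[\sqrt t,t]$, the function $z\mapsto\lambda(h(z)+th(z/t))$ increases strictly from $-2\Psi(1/2)<1$ to $2$. So $z=z_\lambda$ is well defined, and $\alpha_\lambda<1$. Let $\theta_0=\log z/\log t\in(1/2,1)$. A direct computation using \eqref{eq-alpha} gives
\[
\Psi'(\theta_0)=2\alpha_\lambda-1=:y_0\,,\qquad\theta_0y_0-\Psi(\theta_0)=\alpha_\lambda\,.
\]
Thus $\frac12+\Psi(\theta_0)=(\theta_0-\frac12)y_0$. This shows that $y_0>0$, that is, $\alpha_\lambda>1/2$. It also gives (iii) with $\theta=\theta_0$.

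Finally, the concave function $y\mapsto\inf_\theta\{\frac12+\Psi(\theta)-(\theta-\frac12)y\}$ is positive at $0$ and vanishes at $y_0$. It is therefore positive on $[0,y_0)$. The G\"artner--Ellis bound for $w/\log n$, with $a_n=\log n\asymp\gamma$, gives \eqref{eq-LD}. \qed

\section{Complementary proofs}

We use Finner's inequality \cite{Fin}. If $Y_1,Y_2,\dots$ are nonnegative functions of independent variables, and each variable enters at most $D$ of them, then $\Eb\prod_jY_j\le\prod_j(\Eb Y_j^D)^{1/D}$. By \eqref{eq-basic}, every $\xi=\xi_{e,e'}$ satisfies
\begin{equation}\label{eq-xi}
|\xi|=O(\gamma/\log n)\,,\qquad\Eb_*\xi=O(\rho^2)\,,\qquad\Eb_*\xi^2=O(\rho^2)\,.
\end{equation}

\subsection{Proof of Lemma~\ref{lem-linear}}

Fix $\pi$ with $|S(\pi)|=k\ge2$, and let $u=20\log n/(\eta\gamma)$. The variable $R(\pi)$ is a maximum of $2^{2k+1}$ signed sums. Each sum has at most $3k^2$ terms $\xi_{e,e'}$, and each coordinate $(G_e,\Gs_e)$ enters at most $9$ of these terms. By \eqref{eq-xi}, $u\xi$ is bounded and $\Eb_*e^{\pm9u\xi}\le1+n^{-1+o(1)}$. For $k\le n^{1-c_0}$, Finner's inequality gives $\Eb_*e^{uR(\pi)}\le2^{2k+1}e^k$. Hence
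\[
\Pb_*[R(\pi)>\eta\gamma k]\le2^{2k+1}e^kn^{-20k}\,.
\]
It remains to sum over $k$ and over the at most $n^k$ permutations that move $k$ points. \qed

\subsection{Proof of Lemma~\ref{lem-column}}

Let $Y_e=g_e(x_e)/\Eb g_e(x_e)-1$. By Taylor's formula,
\[
Y_e=c_ex_e+O\big((x_e^2+\rho^2)\log^3n\big)\,,\qquad c_e=O(\log^3n)\,.
\]
We expand $\Eb\prod_e(1+Y_e)$ over subsets $A$ of edges. There are at most $(\log n)^{3j}$ subsets of size $j$. A single edge or two disjoint edges contribute zero.

Suppose two edges share a vertex carrying the variable $a$. Given $a$, their variables $Y_e$ are independent, with means $O(\rho^2(1+a^2)\log^3n)$. So they contribute $O(\rho^4p^{-1}\log^6n)\le n^{-3/2+o(1)}$.

For $|A|\ge3$, use $|Y_e|\le n^{-1/2+o(1)}(1+|a|)(1+|b|)$, where $a,b$ are the variables at the ends of $e$. The moment $\Eb(1+|a|)^j$ is $O(1)$ for $j\le2$, and $O(p^{-1/2})=O(n^{1/4})$ for $j=3$. So if $A$ has $v$ vertices of degree three, it contributes at most $n^{-|A|/2+v/4+o(|A|)}$. If $|A|=3$, then $v\le1$ and this is at most $n^{-5/4+o(1)}$. If $|A|\ge4$, then $v\le2|A|/3$ and this is at most $n^{-|A|/3+o(|A|)}$. The nonempty subsets therefore contribute at most $n^{-5/4+o(1)}$ in total. \qed

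\subsection{Proof of Lemma~\ref{lem-decouple}}

For each $\ell\notin V$, consider the vector $(\xi_{\{i,\ell\},\{j,\ell\}})_{(i,j)\in\Gamma}$. Under $\Pb_*$, these vectors are independent of each other and of the terms with $\ell\in V$. We replace them, one at a time, by vectors with the same marginals and independent coordinates.

Condition on everything except the vector being replaced, and let $t_{ij}$ be the sum of the other terms of $w_{ij}$. The variables $(a_{\{i,\ell\}},b_{\{i,\ell\}})_{i\in V}$ have density $\prod_i(1+x_{ii})$ with respect to $\Pb$, where $x_{ij}=\rho a_{\{i,\ell\}}b_{\{j,\ell\}}$. So the ratio of the conditional expectations before and after the replacement is $\Eb\prod g_{ij}(x_{ij})/\prod\Eb g_{ij}(x_{ij})$, with
\[
g_{ij}(x)=\frac{f_{ij}(t_{ij}+\log(1+x))}{f_{ij}(t_{ij})}\,(1+x)^{\one\{i=j\}}\,.
\]
By \eqref{eq-basic}, $\Lambda|\log(1+x)|=O(1)$ on $[-\rho,\rho/p]$. Hence the first two derivatives of $g_{ij}$ are $O(\log^2n)$ there. By Lemma~\ref{lem-column}, each replacement changes the expectation by a factor $1+O(n^{-1.2})$. All of them together change it by a factor $1+o(1)$.

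Next we remove the terms with $\ell\in V$. Let $\Xi$ be the sum of their absolute values. Removing them changes the product of the $f_{ij}$ by a factor between $e^{-\Lambda\Xi}$ and $e^{\Lambda\Xi}$, and $\Xi$ is independent of the remaining terms. There are at most $\log^6n$ such terms, and each coordinate enters at most $12$ of them. By Finner's inequality and \eqref{eq-xi},
\[
\Eb_*e^{\Lambda\Xi}\le\big(1+O(\Lambda\rho)\big)^{\log^6n}=1+o(1)\,,\qquad\Eb_*e^{-\Lambda\Xi}\ge1/\Eb_*e^{\Lambda\Xi}=1-o(1)\,.
\]
The same argument lets us add $|V|$ independent terms to each score, at the cost of another factor $1+o(1)$. The scores are now independent sums of $n$ terms. The off-diagonal ones have the law of $W$, and the diagonal ones have that law tilted by $e^W$. \qed

\end{document}
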